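# Penalized Smoothing Methods for Linear Programs: A Sharp Lower Bound and NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Engelke and Kanzow proposed to solve linear programs by following the smoothing path of the penalized minimum or the penalized Fischer-Burmeister function. We study all methods that stay in their neighbourhood of this path and move by damped Newton steps or by line segments inside the neighbourhood. For a fixed penalty weight and neighbourhood width, such methods need $\Omega(\sqrt{U/\tau})$ steps in the worst case to reduce the smoothing parameter to $\tau$, even when they start on the path. Here $U$ is the least $\ell_1$-norm of an optimal pair $(x,s)$. The bound is exponential in the dimension of our examples, whose data have polynomial length. For strictly feasible programs and a small initial parameter, we match it from above up to an additive term $O(\sqrt n\log(1/\tau))$. We also show that it is NP-hard to decide whether a given dual slack ever exceeds its primal variable on a penalized path. The same question is NP-hard for the iterates of the Engelke-Kanzow method, with or without the penalty, when it is run in exact arithmetic from its own starting point.

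**Key Words.** Linear programs, smoothing method, penalized NCP-functions, smoothing path, lower bounds, NP-hardness.

## 1 Introduction

We are concerned with the linear program

$$\min c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0,$$

where $A\in\mathbb R^{m\times n}$ has rank $m$, and with its optimality conditions

$$A^Ty+s=c,\qquad Ax=b,\qquad x_i\ge0,\ s_i\ge0,\ x_is_i=0\quad(i=1,\dots,n).\tag{1}$$

A smoothing method replaces the last group of conditions by equations $\varphi_\tau(x_i,s_i)=0$ and applies Newton's method while driving $\tau$ to zero. The solutions of the smoothed systems form the *smoothing path*. For the usual smoothings of the minimum and Fischer-Burmeister functions, this is the central path [13].

Engelke and Kanzow [10] introduced two further smoothings, which contain the penalty term of Chen, Chen and Kanzow [6]. The penalty keeps the iterates bounded on strictly feasible programs, and the experiments in [10] use the penalized minimum function. It also changes the path. In [10], the new path is shown to exist, its uniqueness is left open, and no bound is given on the work needed to follow it.

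More is known without the penalty. Burke and Xu [5] proved global linear convergence of a non-interior method, and Hotta, Inaba and Yoshise [12] obtained an iteration bound polynomial in the inverse accuracy. Dai, Diao, Liu and Zhang [7] recently attained $O(\sqrt n\log(1/\varepsilon))$ iterations with a suitable smoothing Newton method. Since the central path can be followed in polynomial time, exponential lower bounds for it need inputs of exponential length, such as exponentially many constraints [8] or exponentially long coefficients [1]. See also [2].

We show that penalized paths are much harder to follow. The paths are unique (Proposition 2.3), and our main results are as follows.

* For the methods of Definition 3.1, which include those of [10], a reduction of $\tau$ by a constant factor can take $2^{\Omega(n)}$ steps on data of polynomial length, starting on the path (Theorem 5.1). For fixed weight and width and a small initial parameter, the worst-case number of steps on strictly feasible programs has the exact order $\sqrt{U/\tau}$, apart from the additive term known from the central path (Corollary 5.4).
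* It is NP-hard to decide whether $s_i>x_i$ holds somewhere on a penalized path (Theorem 6.2).
* The same question is NP-hard for the iterates of the method in [10], with the initialization and stopping tolerance given there, in exact arithmetic and without preprocessing. This holds for all four smoothing functions of that paper (Theorem 6.4).

The last result makes the method *NP-mighty* in the sense of Disser and Skutella [9], who proved this property for the simplex method. We know of no earlier result of this kind for a Newton-type method, and of no earlier complexity analysis of the penalized paths.

Several ingredients come from elsewhere. The penalty turns out to act like a shifted barrier, as studied by Freund [11], with a shift proportional to $\tau$. This links the path to parametric linear programming, which can have exponentially many breakpoints by a result of Murty [14]. Our examples use repeated folding as in Ben-Tal and Nemirovski [4] and Yarotsky [17]. That the folds run through all sign patterns is exploited by Beach, Hildebrand and Huchette [3]. Repeating a constraint to steer a path is an idea from [8], and hiding a search in an exponentially long run is the idea of [9]. The logarithmic coordinates in our upper bound are those used by Permenter [15].

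Section 2 collects facts about the penalized functions and their paths. Section 3 defines the class of methods, and Section 4 constructs the examples. The bounds on the number of steps are proved in Section 5 and the hardness results in Section 6. Section 7 discusses their scope.

We write $\|\cdot\|$ for the Euclidean norm, $e$ for the vector of ones, and $a_+=\max\{a,0\}$. The set of all $w=(x,y,s)$ that satisfy the two linear equations in (1) is denoted by $\mathcal A$. The program is *strictly feasible* if $\mathcal A$ contains a point with $x,s>0$. Finally, $U$ is the minimum of $e^T(x+s)$ over the solutions of (1).

## 2 Penalized Smoothing Functions and Their Paths

Let $\psi_\tau(a,b):=a+b-W$, where

$$W=\sqrt{(a-b)^2+4\tau^2},\quad\gamma=2\qquad\text{(minimum case)}$$

or

$$W=\sqrt{a^2+b^2+2\tau^2},\quad\gamma=\sqrt2\qquad\text{(Fischer-Burmeister case)}.$$

The four functions of [10, Example 2.3] are

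$$\varphi_\tau(a,b):=\lambda\psi_\tau(a,b)+(1-\lambda)\sqrt{a_+^2b_+^2+\gamma^2\tau^2},\qquad\lambda\in(0,1].$$

They are called *penalized* if $\lambda<1$. They are symmetric in $a,b$. For $\tau>0$, they are continuously differentiable with positive partial derivatives in $a$ and $b$. We put

$$\theta:=(1-\lambda)/\lambda,\qquad\kappa:=\gamma\sqrt n,\qquad\Phi_\tau(w):=\big(A^Ty+s-c,\ Ax-b,\ (\varphi_\tau(x_i,s_i))_{i=1}^n\big).$$

All results below hold in both the minimum and the Fischer-Burmeister case. We begin with some scalar estimates.

**Lemma 2.1**

*(a) For all $a,b\in\mathbb R$ and $\tau\ge0$, we have $|\varphi_\tau(a,b)-\varphi_0(a,b)|\le\gamma\tau$ and $|\min\{a,b\}|\le2|\varphi_0(a,b)|/\lambda$.*

*(b) If $0<\tau\le E$, $a\ge4E$ and $|b|\le E$, then*

$$\partial_b\varphi_\tau\ge\frac\lambda2,\qquad\partial_a\varphi_\tau\le\frac Ea\,\partial_b\varphi_\tau,\qquad\psi_\tau(a,b)\ge\frac{\gamma^2}2\,b-\frac{3E^2}a.$$

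**Proof.** (a) Both square roots are $\gamma$-Lipschitz in $\tau$. For the second estimate, let $b\le a$. If $b\le0$, then $\varphi_0=\lambda\psi_0\le\lambda b$. If $b>0$, then $\varphi_0\ge\lambda\psi_0$, and $\psi_0$ equals either $2b$ or $2ab/(a+b+W)\ge b/2$.

(b) In the minimum case, let $z=a-b\ge3a/4$. Then $\psi_\tau=2b-(W-z)$ and $W-z\le2\tau^2/z\le8E^2/(3a)$. Moreover, $\partial_b\psi_\tau\ge1$ and $\partial_a\psi_\tau=(W-z)/W\le E/a$.

In the Fischer-Burmeister case, $\psi_\tau=b-(W-a)$ and $W-a\le3E^2/(2a)$. Moreover, $\partial_b\psi_\tau\ge3/4$ and $\partial_a\psi_\tau=(W-a)/W\le3E/(8a)$.

In both cases, the penalty $Q=\sqrt{a^2b_+^2+\gamma^2\tau^2}$ satisfies $\partial_bQ\ge0$ and $\partial_aQ=(b_+/a)\,\partial_bQ$. The three estimates follow. □

The zero set of $\varphi_\tau$ is close to a shifted hyperbola. To describe it, let $(\nu,\mu):=(\theta,1)$ in the minimum case and $(\nu,\mu):=(\sqrt2\theta,1+\theta^2)$ in the Fischer-Burmeister case.

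**Lemma 2.2** *Let $\tau>0$, $p:=a+\nu\tau>0$ and $q:=b+\nu\tau>0$. Suppose that $pq=(1+t)\mu\tau^2$ with $0\le t\le1/3$. Then*

$$0\le\varphi_\tau(a,b)\le t\tau/\lambda+(1-\lambda)\tau^3.$$

*If $t=0$ and $\lambda\le1/2$, then $\varphi_\tau(a,b)=0$.*

**Proof.** With $T:=a+b+\gamma\theta\tau$, expansion gives

$$\varphi_\tau=\lambda(T-W)+(1-\lambda)\Big(\sqrt{a_+^2b_+^2+\gamma^2\tau^2}-\gamma\tau\Big),\qquad T^2-W^2=\gamma^2(pq-\mu\tau^2).$$

In the two cases, $T$ equals $p+q$ and $p+q-\nu\tau$, respectively. Since $p+q\ge2\sqrt\mu\,\tau$, we get $T>0$, and therefore $T\ge W\ge\gamma\tau$. Using $\mu\le\lambda^{-2}$, we obtain

$$0\le\lambda(T-W)\le\lambda t\mu\tau\le t\tau/\lambda.$$

The large bracket vanishes unless $a,b>0$. In that case $ab\le pq-\nu^2\tau^2\le4\tau^2/3$, so the bracket is at most $(ab)^2/(2\gamma\tau)\le\tau^3$. Finally, $\lambda\le1/2$ implies $\nu^2\ge\mu$, which excludes $a,b>0$ when $t=0$. □

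For a strictly feasible program, let $\bar w_\tau\in\mathcal A$ be defined by

$$p:=x+\nu\tau e>0,\qquad q:=s+\nu\tau e>0,\qquad p_iq_i=\mu\tau^2\quad(i=1,\dots,n).\tag{2}$$

These are central path conditions for the strictly feasible program with data $b+\nu\tau Ae$ and $c+\nu\tau e$. Hence $\bar w_\tau$ exists and is unique [16]. It is smooth in $\tau$ by the implicit function theorem.

**Proposition 2.3** *Let the program be strictly feasible. For each $\tau>0$, the equation $\Phi_\tau(w)=0$ has exactly one solution $w_\tau$, and this solution is continuous in $\tau$. Furthermore,*

$$\|\Phi_\tau(\bar w_\tau)\|\le(1-\lambda)\sqrt n\,\tau^3,$$

*and $w_\tau=\bar w_\tau$ if $\lambda\le1/2$ or $\lambda=1$.*

**Proof.** For $\lambda<1$, existence is [10, Proposition 2.10]. For $\lambda=1$, it follows from Lemma 2.2.

Let $\Delta w$ be the difference of two solutions. By strict monotonicity of $\varphi_\tau$, each index satisfies either $\Delta x_i=\Delta s_i=0$ or $\Delta x_i\Delta s_i<0$. The linear equations give $\Delta x^T\Delta s=0$. Thus $\Delta x=\Delta s=0$, and $\Delta y=0$ by the rank assumption.

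The Jacobian $\Phi_\tau'(w)$ is nonsingular for all $\tau>0$ [10, Proposition 2.6], so the implicit function theorem yields continuity. The remaining claims follow from Lemma 2.2. □

## 3 A Class of Smoothing Methods

We use the neighbourhood of [10], restricted to $\mathcal A$:

$$\mathcal N(\beta):=\{(w,\tau)\mid w\in\mathcal A,\ \tau\ge0,\ \|\Phi_\tau(w)\|\le\beta\tau\}.$$

Its pairs with $\tau=0$ are the solutions of (1). By Lemma 2.1 (a), every $(w,\tau)\in\mathcal N(\beta)$ satisfies

$$\|\Phi_0(w)\|_\infty\le(\beta+2)\tau,\qquad|\min\{x_i,s_i\}|\le2(\beta+2)\tau/\lambda\quad(i=1,\dots,n).\tag{3}$$

**Definition 3.1** *A finite or infinite sequence of pairs $(w^k,\tau_k)\in\mathcal N(\beta)$ with $\tau_0>0$ and $\tau_k\le\tau_0$ is a* $\beta$-sequence *if each step has one of the following forms.*

*(N) There are $\tau\in(0,\tau_0]$ and $r\in\mathbb R^n$ with $\|r\|_\infty\le(\beta+2)\tau_0$ such that*

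$$\Phi_\tau'(w^k)(w^{k+1}-w^k)=(0,0,r).$$

*(S) The segment from $(w^k,\tau_k)$ to $(w^{k+1},\tau_{k+1})$ lies in $\mathcal N(\beta)$.*

Steps of type (S) may have any direction. They correspond to the segments counted in [1, 2]. For steps of type (N), only the end points must lie in the neighbourhood. By (3), type (N) includes Newton steps with right-hand side $-\Phi_0(w^k)$ or $-\Phi_{\tau_k}(w^k)$ and any step length in $[0,1]$. No descent condition and no updating rule for $\tau$ is imposed.

An iteration of [10, Algorithm 3.1] consists of a predictor with right-hand side $-\Phi_0$ and step length $0$ or $1$, followed by a corrector with right-hand side $-\Phi_\tau$ and an Armijo step length. After each of them, $\tau$ is reduced only as far as the neighbourhood permits. The three-step variant implemented in [10, Section 6] inserts a second predictor with the smoothed right-hand side. When started in $\mathcal A$, these methods therefore generate $\beta$-sequences with at most three steps per iteration. If they stop at an exact solution, we assign $\tau=0$ to it.

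The lower bounds use only the following property of $\beta$-sequences.

**Definition 3.2** *Let $E>0$. A point $w\in\mathcal A$ is an* $E$-point *if $|\min\{x_i,s_i\}|\le E$ for all $i$. A sequence of $E$-points is an* $E$-chain *if, for all $i$ and $k$,*

$$x_i^k\ge4E\ \Longrightarrow\ |s_i^{k+1}-s_i^k|\le4E,\qquad s_i^k\ge4E\ \Longrightarrow\ |x_i^{k+1}-x_i^k|\le4E.$$

**Proposition 3.3** *The points of a $\beta$-sequence form an $E$-chain for every $E\ge2(\beta+2)\tau_0/\lambda$.*

**Proof.** They are $E$-points by (3). By symmetry, it suffices to verify the first implication. Let $x_i^k\ge4E$, so that $|s_i^k|\le E$, and write $\Delta w=w^{k+1}-w^k$. Since $w^{k+1}$ is an $E$-point,

$$\Delta x_i\ge-(x_i^k+E),\qquad\Delta s_i\ge-2E.$$

For a step of type (N), we have $\partial_a\varphi_\tau\,\Delta x_i+\partial_b\varphi_\tau\,\Delta s_i=r_i$ with $|r_i|\le\lambda E/2$. Lemma 2.1 (b) gives

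$$\Delta s_i\le E+\frac E{x_i^k}(x_i^k+E)\le\frac94E.$$

For a step of type (S), the midpoint is an $E$-point whose $i$th primal component is at least $3E/2$. Hence $s_i^k+\Delta s_i/2\le E$, and so $\Delta s_i\le4E$. □

## 4 A Family of Linear Programs

Our programs evaluate a network of maximum gates at a scalar input. Fix numbers $0<\varepsilon\le E$ and integers $N\ge d\ge5$ and $1\le K\le2^d$. Put $H:=2^dE$.

The variables are $h=(h_0,\dots,h_N)$, where $h_0$ is the input. Gate $j\in\{1,\dots,N\}$ consists of two affine functions $f_j^+$ and $f_j^-$. Each of them is a constant, or a constant plus or minus one variable $h_i$ with $i<j$. The constants are integer multiples of $E$ in $[-H,H]$. The first $d$ gates are always the *folding gates*

$$f_j^\pm(h)=\pm h_{j-1}-2^{d-j}E\qquad(j=1,\dots,d).$$

The exact gate values at an input $u$ are $g_0(u)=u$ and $g_j(u)=\max\{f_j^+(g(u)),f_j^-(g(u))\}$. Every $g_j$ is 1-Lipschitz.

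We use the weights $\sigma_j:=(d+1-j)^2$ for $j\le d$ and $\sigma_j:=1$ for $j>d$. Thus $\sum_{j\le d}1/\sigma_j\le2$. Let $I_j$ be the set of gates in whose functions $h_j$ occurs, and define

$$M_j:=\sum_{i\in I_j}(2M_i+10\sigma_i)\quad(j=N,\dots,0),\qquad P:=(M_0+2)E.$$

The recursion gives $10(2^d-1)\le M_0\le5d^23^N$. In particular, $P\ge H$.

Set $y=-h$. We specify $A$ and $c$ by listing the dual slacks $s=c+A^Th$:

$$\begin{aligned}
s_j^\pm&=\sigma_j\big(h_j-f_j^\pm(h)\big)&&(j=1,\dots,N),\\
s_L&=H+h_0,\\
s_{R,l}&=\frac P{\varepsilon K}(H-h_0)&&(l=1,\dots,K).
\end{aligned}\tag{4}$$

The right-hand side is $b_0=2P$ and $b_j=(M_j+8\sigma_j)E$ for $j\ge1$. Hence $n=2N+K+1$, and $A$ has full row rank $N+1$ by triangularity. We refer to this linear program as program (4).

The primal variables are indexed like the slacks, and $\bar x$ denotes the mean of the $x_{R,l}$. If $\alpha_{ij}^\pm\in\{0,1,-1\}$ is the coefficient of $h_j$ in $f_i^\pm$, then $Ax=b$ reads

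$$\sigma_j(x_j^++x_j^-)=(M_j+8\sigma_j)E+\pi_j\quad(j\ge1),\qquad x_L=2P+\pi_0+P\bar x/\varepsilon,\tag{5}$$

where $\pi_j:=\sum_{i\in I_j}\sigma_i(\alpha_{ij}^+x_i^++\alpha_{ij}^-x_i^-)$.

**Lemma 4.1** *Every $E$-point of program (4) has the following properties.*

*(a) $|\pi_j|\le M_jE$ for $j\ge0$. For $j\ge1$, we have $\max\{x_j^+,x_j^-\}\ge4E$ and $\sigma_j(|x_j^+|+|x_j^-|)\le(2M_j+10\sigma_j)E$.*

*(b) $|h_j-g_j(h_0)|\le jE$ for all $j$. Moreover, $|h_0|\le H+E$ and $|h_d|\le4E$.*

*(c) $\bar x>-3\varepsilon$. If $\bar x\ge-\varepsilon$, then $x_L\ge2E$ and $h_0\le-H+E$.*

**Proof.** (a) We use downward induction. The bounds for the gates $i>j$ give $|\pi_j|\le M_jE$. For $j\ge1$, (5) then yields

$$8\sigma_jE\le\sigma_j(x_j^++x_j^-)\le(2M_j+8\sigma_j)E.$$

At most one of $x_j^\pm$ is negative, and it is at least $-E$. Both claims for gate $j$ follow.

(b) By (a), one of $s_j^\pm$ is at most $E$, while both are at least $-E$. Therefore

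$$|h_j-\max\{f_j^+(h),f_j^-(h)\}|\le E/\sigma_j,\tag{6}$$

and the first claim follows by induction. Since $P/(\varepsilon K)\ge1$, the inequalities $s_L,s_{R,l}\ge-E$ give $|h_0|\le H+E$. For $j\le d$, the maximum in (6) is $|h_{j-1}|-2^{d-j}E$. Induction then gives

$$|h_j|\le2^{d-j}E+E+\sum_{i=1}^jE/\sigma_i,$$

and so $|h_d|\le4E$.

(c) We have $|\pi_0|\le P-2E$. By (5), $\bar x\le-3\varepsilon$ would imply $x_L\le-2E$, which is impossible. If $\bar x\ge-\varepsilon$, then $x_L\ge2E$, and hence $s_L\le E$. □

The induction in (a) also shows that the equations (5) for $j=N,\dots,1$ can be solved successively with $x_j^\pm\ge0$. At each stage the sum $x_j^++x_j^-$ is positive and can be split at will.

In particular, *program (4) is strictly feasible*. On the primal side, split each sum evenly and take $x_{R,l}=\varepsilon$. On the dual side, take $h_0=0$ and $h_j=\max\{f_j^+(h),f_j^-(h)\}+E$.

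Next we show that the input moves slowly along every chain.

**Lemma 4.2** *Consecutive points of an $E$-chain for program (4) satisfy $|\Delta h_0|\le16E$.*

**Proof.** Let $1\le j\le d$. At the first of the two points, one of $x_j^\pm$ is at least $4E$. The corresponding slack changes by at most $4E$, so $|\Delta h_{j-1}|\le|\Delta h_j|+4E/\sigma_j$. Summation and Lemma 4.1 (b) give $|\Delta h_0|\le|\Delta h_d|+8E\le16E$. □

By Lemma 4.1 (c), nearly feasible $E$-points have their input near $-H$. The penalty forces points near the smoothing path into the other half of the interval.

**Lemma 4.3** *Let $\lambda<1$, $\delta\in(0,1]$, $K\ge(2N+1)/\delta$ and $10\varepsilon/(\delta\theta)\le\tau\le E$. If an $E$-point $w$ of program (4) satisfies*

$$\|\Phi_\tau(w)\|\le(1-\delta)(1-\lambda)\kappa\tau,\tag{7}$$

*then $h_0>0$.*

**Proof.** Suppose that $h_0\le0$. Then

$$s_{R,l}\ge H^2/(\varepsilon K)\ge2^dE^2/\varepsilon\ge4E,$$

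and so $|x_{R,l}|\le E$. Lemma 2.1 (b) and the symmetry of $\varphi_\tau$ give

$$\varphi_\tau(x_{R,l},s_{R,l})\ge\lambda\big(\gamma^2x_{R,l}/2-\varepsilon\big)+(1-\lambda)\gamma\tau.$$

Since $\bar x>-3\varepsilon$, the mean of these $K$ values is at least $(1-\lambda)\gamma\tau-7\lambda\varepsilon$. On the other hand, $n/K\le1+\delta$, so the mean is at most

$$\|\Phi_\tau(w)\|/\sqrt K\le(1-\delta)\sqrt{1+\delta}\,(1-\lambda)\gamma\tau\le(1-\delta/2)(1-\lambda)\gamma\tau.$$

Thus $\delta\theta\tau\le14\varepsilon/\gamma<10\varepsilon$, a contradiction. □

It remains to estimate the solution when there are only folding gates.

**Lemma 4.4** *If $N=d$, then program (4) has a unique primal-dual solution. This solution is nondegenerate, and $2H^2/\varepsilon\le U\le144H^2/\varepsilon$.*

**Proof.** A solution exists by strict feasibility, and it is an $E$-point. Lemma 4.1 and complementarity give $h_0=-H$, $x_{R,l}=0$, and $h_j=g_j(-H)=2^{d-j}E$ for $j\ge1$. Exactly one slack of gate $j$ vanishes, and the other equals $\sigma_j2^{d-j+2}E$. Hence (5) determines $x$, and the $d+1$ variables with zero slack are positive.

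Here $M_{j-1}=2M_j+10\sigma_j$, so

$$M_0=10\cdot2^d\sum_{i=1}^di^22^{-i}\le60\cdot2^d,\qquad H\le P\le64H.$$

The slacks $s_{R,l}$ sum to $2PH/\varepsilon$, which lies between $2H^2/\varepsilon$ and $128H^2/\varepsilon$. The other slacks sum to at most $4d^2H$. Furthermore, $x_L\le3P\le192H$, and the primal variables of the gates sum to at most $\sum_jM_{j-1}E\le120H$. The claim follows because $(312+4d^2)H\le16\cdot2^dH\le16H^2/\varepsilon$ for $d\ge5$. □

## 5 Number of Steps

We can now prove the lower bound.

**Theorem 5.1** *Let $\lambda\in(0,1)$, $\beta>0$, $\delta\in(0,1]$ and $\tau_0>0$, and put*

$$\chi:=\frac{\delta(1-\lambda)}{20(\beta+2)},\qquad\tau_*:=\chi\tau_0.$$

*Let $d\ge5$ be such that $K:=\lceil(2d+1)/\delta\rceil\le2^d$. Then there is a strictly feasible program with $n=2d+K+1$ variables and a unique, nondegenerate solution that has the following property. Every $\beta$-sequence whose initial pair $(w^0,\tau_0)$ satisfies (7) needs at least*

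$$2^{d-4}\ \ge\ \frac\chi{192}\sqrt{\frac\lambda{2(\beta+2)}}\ \sqrt{\frac U{\tau_*}}\tag{8}$$

*steps to reach $\tau_k\le\tau_*$. Moreover, $U/\tau_*\ge4^d$. For fixed rational $\lambda,\beta,\delta,\tau_0$, the entries of $A,b,c$ are rational numbers with $O(d)$ bits.*

**Proof.** Take program (4) with $N=d$, $E=2(\beta+2)\tau_0/\lambda$ and $\varepsilon=\chi E=\delta\theta\tau_0/10$. The sequence is an $E$-chain by Proposition 3.3, and it starts with $h_0>0$ by Lemma 4.3.

If $\tau_k\le\tau_*$, then (3) gives $x^k\ge-\varepsilon e$. Thus $h_0\le-H+E$ at this point by Lemma 4.1 (c). Lemma 4.2 now implies $16k>2^d-1$, that is, $k\ge2^{d-4}$.

By Lemma 4.4,

$$4^d\le\frac U{\tau_*}\le144\cdot4^d\,\frac{E}{\chi^2\tau_0},$$

which yields (8). The size of the data can be read off from their definition. □

Condition (7) holds on the smoothing path with $\delta=1$, in which case $n=4d+2$. The width $\beta$ may depend on $n$, so the exponential bound also covers the range $\beta>\kappa$ used in the local theory of [10]. If instead $\beta$ and $\delta<1$ are fixed, then $\beta\le(1-\delta)(1-\lambda)\kappa$ for all large $d$. The bound then holds for *every* starting point with $(w^0,\tau_0)\in\mathcal N(\beta)$.

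To show that the square root in (8) is the correct order, we measure the curve (2) in the coordinates $v_i:=\frac12\ln(p_i/q_i)$. Dots denote derivatives with respect to $\tau$.

**Lemma 5.2** *For every strictly feasible program, $\lambda\in(0,1]$ and $0<\tau_*<\tau_0$,*

$$\int_{\tau_*}^{\tau_0}\|\dot v\|\,d\tau\ \le\ \Lambda:=3\sqrt{\frac{\theta U}{\tau_*}}+\frac{\sqrt n}\lambda\Big\lceil\log_2\frac{\tau_0}{\tau_*}\Big\rceil.$$

**Proof.** Put $F:=e^T(p+q)>0$ and $G:=\nu U+n(\mu+\nu^2)\tau-\nu F$. Let $(x^*,s^*)$ be an optimal pair attaining $U$. From $(x-x^*)^T(s-s^*)=0$ and (2), we get

$$n(\mu+\nu^2)\tau^2-\nu\tau F=x^Ts=s^Tx^*+x^Ts^*\ge-\nu\tau U.$$

Thus $0\le G\le\nu U+n(\mu+\nu^2)\tau$.

Next, $p_i=\sqrt\mu\,\tau\exp(v_i)$ and $q_i=\sqrt\mu\,\tau\exp(-v_i)$. The linear equations imply

$$0=\dot x^T\dot s=(\dot p-\nu e)^T(\dot q-\nu e)=n\mu-\mu\tau^2\|\dot v\|^2-\nu\dot F+n\nu^2,$$

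that is,

$$\mu\tau^2\|\dot v\|^2=\dot G.\tag{9}$$

By the Cauchy-Schwarz inequality, for every $t>0$,

$$\int_t^{2t}\|\dot v\|\,d\tau\le\sqrt{\frac{G(2t)}{2\mu t}}\le\sqrt{\frac{\nu U}{2\mu t}}+\sqrt{n(1+\nu^2/\mu)}.$$

We have $\nu/\mu\le\sqrt2\theta$ and $1+\nu^2/\mu\le\lambda^{-2}$. Summing over $t=2^i\tau_*$ with $0\le i<\lceil\log_2(\tau_0/\tau_*)\rceil$ proves the claim, since $2^{-1/4}/(1-2^{-1/2})<3$. □

**Theorem 5.3** *In the situation of Lemma 5.2, let $\beta>0$ and $(1-\lambda)\sqrt n\,\tau_0^2\le\beta/2$. Then $(\bar w_{\tau_0},\tau_0)$ and $(\bar w_{\tau_*},\tau_*)$ are joined by a $\beta$-sequence with at most $1+\Lambda/\min\{1,\sqrt{\lambda\beta}\}$ steps, all of type (S).*

**Proof.** Cut the curve into at most this many pieces, each of length at most $\min\{1,\sqrt{\lambda\beta}\}$ in the $v$-coordinates. Consider the chord of one piece. Let $\tau',\tau''$ be its end parameters, and let $\Delta v$ be the difference of its end values of $v$.

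The vectors $p,q$ are affine in $(w,\tau)$. At the point of the chord with $\tau=(1-\alpha)\tau'+\alpha\tau''$, we therefore have

$$0\le p_iq_i-\mu\tau^2=2\mu\alpha(1-\alpha)\tau'\tau''(\cosh\Delta v_i-1)\le\mu\tau^2(\Delta v_i)^2/3.$$

Here we used $4\alpha(1-\alpha)\tau'\tau''\le\tau^2$ and $|\Delta v_i|\le1$. Lemma 2.2 gives

$$\|\Phi_\tau(w)\|\le\tau\|\Delta v\|^2/(3\lambda)+(1-\lambda)\sqrt n\,\tau^3\le\beta\tau.$$

Hence the chord lies in $\mathcal N(\beta)$. □

For $\lambda=1$, the first term of $\Lambda$ vanishes, and we recover the familiar bound for the central path. For every $\lambda<1$, that term is unavoidable.

**Corollary 5.4** *Fix $\lambda\in(0,1)$ and $\beta>0$. Consider strictly feasible programs and parameters $0<\tau_*<\tau_0$ with $\tau_0^2\le\min\{1/2,\beta/(2\sqrt n)\}$. Let $k_*$ be the least number of steps of a $\beta$-sequence from $(\bar w_{\tau_0},\tau_0)$ to a pair with $\tau\le\tau_*$. Then always*

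$$k_*=O\Big(\sqrt{U/\tau_*}+\sqrt n\,\lceil\log_2(\tau_0/\tau_*)\rceil\Big).$$

*There are instances with $U/\tau_*\to\infty$, constant ratio $\tau_0/\tau_*$ and $n=O(\log(U/\tau_*))$ for which $k_*=\Theta(\sqrt{U/\tau_*})$. All constants depend only on $\lambda$ and $\beta$.*

**Proof.** The upper bound is Theorem 5.3. By Proposition 2.3, the pair $(\bar w_{\tau_0},\tau_0)$ satisfies (7) with $\delta=1/2$. Apply Theorem 5.1 with this $\delta$. There $n$ depends only on $d$, so an admissible $\tau_0$ can be chosen for each $d$. □

## 6 Hardness Results

By Lemma 4.2, a chain cannot skip any sizeable interval of inputs. We now add gates that test a different truth assignment on each of exponentially many such intervals.

Let $\Gamma$ be a 3-CNF formula with variables $z_1,\dots,z_\ell$ and $t$ clauses. Let $d$ be the least positive integer with $2^{d-\ell-2}\ge d+3t+53$, and put

$$N:=d+3t+1,\qquad B:=2^{d-\ell-1}E.$$

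Then $N=O(\ell+t)$, $2N+1\le2^d$ and $B/2\ge(N+52)E$.

Represent the literal $z_j$ by $h_j$ and its negation by $-h_j$. After the folding gates, add the following gates.

1. For each clause, two gates compute the maximum of its three literals. We call this the value of the clause.
2. A further $t$ gates compute the maximum of the negated clause values. The result is gate $N-1$.
3. The last gate has $f_N^+=0$ and $f_N^-=-h_{N-1}-B/2$.

**Lemma 6.1** *Consider program (4) for this network.*

*(a) If $\Gamma$ is unsatisfiable, then every $E$-point has $x_N^+\ge4E$ and $|s_N^+|\le E$.*

*(b) If $\Gamma$ is satisfiable, then there is $u^*\in[-H+B,-B]$ such that every $E$-point with $|h_0-u^*|\le48E$ has $s_N^+\ge4E$ and $|x_N^+|\le E$.*

**Proof.** (a) If all clause values were positive at some input $u$, then the signs of $g_1(u),\dots,g_\ell(u)$ would give a satisfying assignment, with zeros assigned arbitrarily. Hence $g_{N-1}\ge0$ everywhere. Using $h_N=s_N^+\ge-E$ and Lemma 4.1 (b), we get

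$$s_N^-=h_N+h_{N-1}+B/2\ge-NE+B/2>E.$$

Thus $x_N^-\le E$. Lemma 4.1 (a) gives $x_N^+\ge4E$, and so $|s_N^+|\le E$.

(b) Fix a satisfying assignment. Set $u_{\ell+1}:=0$ and

$$u_{j-1}:=\pm(u_j+2^{d-j}E)\qquad(j=\ell+1,\dots,1).$$

For $j\ge2$, take the plus sign exactly when $z_{j-1}$ is true. For $j=1$, take the minus sign. Downward induction shows that $|u_j|\le2^{d-j}E-B$, so each bracket is at least $B$.

Consequently, $u^*:=u_0$ lies in $[-H+B,-B]$, and $g_j(u^*)=u_j$ for $j\le\ell$. Every clause has value at least $B$ at $u^*$, so $g_N(u^*)\ge B/2$. Since $g_N$ is 1-Lipschitz, Lemma 4.1 (b) yields

$$s_N^+=h_N\ge B/2-48E-NE\ge4E.$$

This forces $|x_N^+|\le E$. □

The first consequence concerns the path itself and involves no algorithm.

**Theorem 6.2** *Fix a rational $\lambda\in(0,1)$. Given a strictly feasible program with rational data and an index $i$, it is NP-hard to decide whether the smoothing path $w_\tau$ satisfies $s_i>x_i$ for some $\tau\in(0,1]$.*

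**Proof.** Use the network for $\Gamma$ with $E=4/\lambda$, $\varepsilon=\theta/10$ and $K=2N+1$. Let $i$ be the index of $x_N^+$. The data are computable in polynomial time. By (3) with $\beta=0$, all $w_\tau$ with $\tau\le1$ are $E$-points.

Lemma 4.3 with $\delta=1$ gives $h_0>0$ at $\tau=1$. At $\tau=(1-\lambda)/40$, (3) gives $x\ge-\varepsilon e$, and so $h_0\le-H+E$. By continuity, $h_0$ takes every intermediate value. Lemma 6.1 now shows that $s_i>x_i$ occurs if and only if $\Gamma$ is satisfiable. □

For a satisfiable formula, the proof produces $s_i\ge4|x_i|$ somewhere in a fixed interval of parameters. For an unsatisfiable one, $x_i\ge4|s_i|$ holds throughout. On the central path these two cases are easy to distinguish. There (9) becomes $\tau\|\dot v\|=\sqrt n$, so it suffices to approximate the path at $O(\sqrt n)$ parameters in that interval.

We turn to the initialization of [10, Section 6]. Its starting point $w^0$ is the least-squares point, that is, the unique point of $\mathcal A$ with $x^0\in\operatorname{range}(A^T)$ and $As^0=0$. The parameters are

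$$\tau_0=\min\{\|\Phi_0(w^0)\|,10^5\},\qquad\beta=\|\Phi_{\tau_0}(w^0)\|/\tau_0,\tag{10}$$

and the run ends when $\tau_k<10^{-4}$. Two additional variables suffice to place this starting point at the input $h_0=H$.

**Lemma 6.3** *Fix a rational $\lambda\in(0,1]$. Consider program (4) with $K=1$, $\varepsilon=\lceil N/\lambda\rceil$ and $E=60N\varepsilon$. One can compute in polynomial time a strictly feasible program with two more primal variables that has the following properties.*

*Every $\beta$-sequence for the new program that starts at its least-squares point, with parameters (10), is bounded. It determines an $E$-chain for program (4) whose $x$- and $s$-components differ from the corresponding components of the sequence by at most $E/2$. This chain starts with $h_0=H$ and has $h_0\le-H+E$ whenever $\tau_k<10^{-4}$.*

**Proof.** *Step 1: The new program.* Define a point $\hat w\in\mathcal A$ of program (4) as follows. Take $h=g(H)$ and $x_L=0$. In each gate, assign the whole sum $x_j^++x_j^-$ to a variable whose slack is zero. Then $\hat s\ge0$, $\hat s_R=0$, and (5) gives $\hat x_R\in(-3\varepsilon,-\varepsilon)$. All other components of $\hat x$ are nonnegative, and $\hat x_i\hat s_i=0$ for every $i$. Hence $\hat w$ is an $E$-point with

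$$0<\|\Phi_0(\hat w)\|=2\lambda|\hat x_R|<6\lambda\varepsilon.$$

At any $E$-point, Lemma 4.1 bounds $h$ and the primal variables of the gates. One of $s_L,s_R$ is at least $H$, so one of $x_L,x_R$ lies in $[-E,E]$, and (5) bounds the other. Thus $\|x\|,\|s\|\le Z$ at all $E$-points, where $Z:=2^{CN}E^2$ for a suitable absolute positive integer $C$. We choose $C$ so that this also holds at the strictly feasible point constructed after Lemma 4.1. Put $Y:=5Z$.

The new program has dual variables $-(h,\eta)$ and right-hand side $(b,\ Y+\|\hat x\|^2/Y)$. With $s=c+A^Th$, its slacks are

$$\tilde s=s+\frac\eta Y\hat x,\qquad s_\eta=\eta,\qquad s_\xi=Y-\frac{\hat s^T(s-\hat s)}Y.\tag{11}$$

Its matrix has full row rank. Denote its primal variables by $(\tilde x,x_\eta,\xi)$ and put $x:=\tilde x-(\xi/Y)\hat s$. Because $\hat x^T\hat s=0$, its primal equations are

$$Ax=b,\qquad x_\eta=Y-\frac{\hat x^T(x-\hat x)}Y.\tag{12}$$

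We call $(x,-h,s)$ the *projection* of a point of the new program. The strictly feasible point of (4), together with small $\eta,\xi>0$, gives a strictly feasible point of the new program.

*Step 2: The initialization.* Consider the point with projection $\hat w$ and $\eta=\xi=0$. Its primal part $(\hat x,Y,0)$ is $Y$ times the row of the new matrix that belongs to $\eta$. Its slack $(\hat s,0,Y)$ lies in the null space of that matrix. It is therefore the least-squares point $w^0$, and $\|\Phi_0(w^0)\|=\|\Phi_0(\hat w)\|$.

This point contains the pairs $(0,2H)$ and $(0,Y)$, at which $\varphi_{\tau_0}$ takes different values. Hence $\beta>0$. The new program has $2N+4$ variables, so $\kappa\le2N-2$. From (10), $\beta\tau_0\le\|\Phi_0(w^0)\|+\kappa\tau_0$ and $\lambda\varepsilon\ge N$, we obtain

$$\frac{2(\beta+2)\tau_0}\lambda\le12(2N+1)\varepsilon\le\frac E2,\qquad\beta+2\le2N+\max\{1,\,6\cdot10^{-5}\lambda\varepsilon\}\le3\lambda\varepsilon.\tag{13}$$

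By Proposition 3.3, the sequence is an $(E/2)$-chain.

*Step 3: The projected sequence.* We claim that at each point of the sequence, the projection is an $E$-point and $x_\eta,s_\xi\in[4Z,6Z]$. This holds initially. If it holds at one point, then $|\eta|,|\xi|\le E/2$ there, and the chain property gives $|\Delta\eta|,|\Delta\xi|\le2E$. At the next point we thus have $|\eta|,|\xi|\le5E/2$, and hence

$$\|x-\tilde x\|_\infty\le E/2,\qquad\|s-\tilde s\|_\infty\le E/2.$$

So the next projection is an $E$-point. By (11) and (12), $x_\eta$ and $s_\xi$ differ from $Y$ by at most $2Z^2/Y<Z$. This proves the claim and the boundedness of the sequence.

If $x_i\ge4E$, then $\tilde x_i\ge2E$, and therefore

$$|\Delta s_i|\le|\Delta\tilde s_i|+|\Delta\eta|/5\le4E.$$

The same argument applies with $x$ and $s$ interchanged. Hence the projections form an $E$-chain.

Finally, $x_R=\tilde x_R$ because $\hat s_R=0$. If $\tau_k<10^{-4}$, then (3) and (13) give $x_R\ge-\varepsilon$. Lemma 4.1 (c) completes the proof. □

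**Theorem 6.4** *Fix a rational $\lambda\in(0,1]$. From a 3-CNF formula $\Gamma$, one can compute in polynomial time a strictly feasible program with rational data and an index $i$ such that the following statements hold.*

*(a) Consider any $\beta$-sequence that starts at the least-squares point with parameters (10) and ends with $\tau_k<10^{-4}$. Some point of the sequence has $s_i>x_i$ if and only if $\Gamma$ is satisfiable.*

*(b) Run [10, Algorithm 3.1] or its three-step variant with this initialization, in exact arithmetic, without preprocessing, and without limits on the iteration count or the smallest step length. The run reaches $\tau_k<10^{-4}$ or an exact solution. Some iterate has $s_i>x_i$ if and only if $\Gamma$ is satisfiable.*

*In particular, it is NP-hard to decide whether such a run ever has $s_i>x_i$.*

**Proof.** Apply Lemma 6.3 to the network for $\Gamma$, and let $i$ be the index of $x_N^+$.

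(a) Along the projected chain, $h_0$ moves from $H$ to at most $-H+E$ in steps of size at most $16E$. Hence the chain comes within $16E$ of every $u^*\in[-H+B,-B]$. In both cases of Lemma 6.1, $x_N^+$ and $s_N^+$ differ by at least $3E$. Passing between a point and its projection changes their difference by at most $E$, so it preserves the sign. The claim follows.

(b) By [10, Proposition 4.1], an infinite run with an accumulation point has $\tau_k\to0$. The same holds for the three-step variant. Indeed, each accepted predictor reduces $\tau$ by at least a fixed factor, so the two methods would eventually coincide if $\tau_k$ had a positive limit. The iterates are bounded by Lemma 6.3, and so the run ends.

One iteration changes $h_0$ by at most $48E$, which is the tolerance in Lemma 6.1 (b). The argument for (a) therefore applies even if the intermediate points of the iterations are ignored. □

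With $N=d$, Lemmas 4.2 and 6.3 also give programs with $n=2d+4$ variables and data of polynomial length on which these runs take at least $2^{d-4}/3$ iterations.

## 7 Concluding Remarks

The penalty that gives bounded iterates in [10] shifts the smoothing path by an amount of order $\tau$, while the barrier parameter is of order $\tau^2$. This shift adds a term of exact order $\sqrt{U/\tau}$ to the worst-case number of steps, and it lets the path search through all truth assignments of a formula. No line search, updating rule for $\tau$ or additional predictor removes the lower bound as long as the method stays within Definition 3.1.

Theorems 5.1 and 6.2 rely on the penalty. Theorem 6.4 holds without it as well, because the least-squares point can put the method at the wrong end of the example.

Our bounds do not cover methods that leave $\mathcal N(\beta)$ or rescale the variables during the run. The upper bound counts the segments of a polygon and is not an algorithm. We have not determined the sharp dependence on $\beta$, for which Theorems 5.1 and 5.3 leave a polynomial gap.
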